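# Exact rate of convergence and asymptotic normality of the tensor spline estimator of a joint distribution function with multivariate current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a joint cumulative distribution function (CDF) from current status data by monotone tensor splines requires a choice of the number $m$ of basis functions per axis. For bivariate data and a $p$ times differentiable CDF, Wu and Zhang (2012) bounded the error of the sieve maximum likelihood estimator by $O_p(m^{-p}+m/\sqrt n)$. This paper determines the exact order of the error in every dimension $d\ge2$, for every $m\le n$ tending to infinity. Under regularity conditions it is the distance from the true distribution to the sieve, plus
$$\min\Big\{(m^d/n)^{1/2},\ n^{-1/3}\log^{(2d-1)/6}\big(e+m^dn^{-1/3}\big)\Big\}.$$
For $d=2$ and the recommended choice $m\asymp n^{1/3}$, the earlier bound $n^{-1/6}$ is replaced by the exact order $n^{-1/3}(\log n)^{1/2}$. When $m^{3d}\log n=o(n)$ and the CDF is smooth enough, we also obtain uniform rates, faster rates for the marginal CDFs, and a pointwise normal limit with a computable standard error.

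## 1. Introduction

An event time is subject to current status censoring when the subject is examined once and one learns only whether the event has already occurred. With $d$ event times $T=(T_1,\dots,T_d)$ and monitoring times $C=(C_1,\dots,C_d)$, the observation is
$$X=(C,\Delta),\qquad \Delta_i=1\{T_i\le C_i\}.$$
For $d=1$ the nonparametric maximum likelihood estimator (NPMLE) of the CDF has error of order $n^{-1/3}$ [Groeneboom and Wellner (1992)].

For $d=2$, Song (2001) obtained the Hellinger bound $n^{-3/10}$ for the NPMLE. Gao and Wellner (2013) improved it to $n^{-1/3}(\log n)^{(5d-4)/6}$ for all $d\ge2$. Groeneboom (2013) studied alternative bivariate estimators with pointwise error $n^{-1/3}$. In the related problem of entirely monotone regression on a lattice, Fang, Guntuboyina and Sen (2021) bounded the error of least squares by $n^{-1/3}(\log n)^{(2d-1)/6}$.

To exploit smoothness, Wu and Zhang (2012) maximized the bivariate likelihood over shape-constrained tensor splines. With about $n^v$ knots per axis, their Theorem 3.2 gives the error bound
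$$O_p\big(n^{-\min\{pv,\,(1-2v)/2\}}\big).\tag{1.1}$$
Wu, Zhang and Zhou (2022) extended the method to bivariate interval censoring and derived an asymptotically normal test of dependence. The bound (1.1) counts spline coefficients and gains nothing from the shape constraints. It gives only $n^{-1/6}$ at $v=1/3$, the value used in the simulations of Wu and Zhang (2012), and does not tend to zero for $v\ge1/2$. Yet shape-restricted splines are known to be insensitive in practice to the choice of knots [Meyer (2008)]. Wu and Zhang (2012) also left the limit distribution open, expecting it not to be Gaussian.

This paper gives matching upper and lower bounds for the error of the same estimator, in every dimension. The lower bound holds at each fixed regular distribution, with probability tending to one. There is a transition at $m\asymp n^{1/(3d)}$. Above it, the constraints keep the stochastic error within a logarithmic factor of $n^{-1/3}$, and we identify that factor. Below it, apart from a logarithmic margin, the undersmoothed estimator is asymptotically normal.

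Several ideas in the proofs come from earlier work. The exponent $d-1/2$ behind our rate arises in the entropy bounds of Dunker, Kühn, Lifshits and Linde (1999) and Blei, Gao and Li (2007). Its sharpness for $d\ge3$ rests on the recent solution of the small ball problem for the Brownian sheet [Bilyk, Neumayer and Ullrich (2026); see also Wengiel (2026)]. Our Lemma A.4 uses the second moment computation of Bilyk, Neumayer and Ullrich, adapted to a finite resolution, and then localizes it at a prescribed distribution. Comparing local suprema to bound an error from below follows Chatterjee (2014). Localization by convexity is as in van de Geer (2002), and the treatment of spline projections builds on Demko (1977) and Huang (2003).

Section 2 defines the estimator, and Section 3 states its asymptotic properties. Section 4 discusses the scope of the results. The theorems are proved in Section 5, and the technical lemmas in the Appendix.

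## 2. Tensor spline-based sieve maximum likelihood estimation

### 2.1. The likelihood

Let $X_1,\dots,X_n$ be independent copies of $X$, with $T$ independent of $C$ and $d\ge2$. We rescale time so that the splines are defined on $[0,1]^d$. The law $G$ of $C$ is concentrated on a window $W=\prod_i[a_i,b_i]\subset(0,1)^d$, where $a_i<b_i$.

A distribution of $T$ enters the likelihood through its cell probabilities
$$f(x,\delta)=\Pr\big(1\{T_i\le x_i\}=\delta_i\text{ for all }i\big),\qquad\delta\in\{0,1\}^d,$$
and the log likelihood is $\sum_k\log f(X_k)$. For nonempty $S\subset\{1,\dots,d\}$, the CDF of $(T_i)_{i\in S}$ is
$$F_S(x)=\ell_{S,x}(f):=\sum_{\delta:\ \delta_i=1\text{ for }i\in S}f(x,\delta).$$
True values carry the subscript $0$. We measure error by
$$\|h\|^2=\sum_\delta\int h(x,\delta)^2\,dG(x).$$
By inclusion–exclusion, $\|f-f_0\|^2\asymp\sum_S\|F_S-F_{0,S}\|^2_{L_2(G)}$. For $d=2$ the right side is the squared distance used in (1.1).

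### 2.2. Spline-based estimation

On axis $i$ let $N_{i,1},\dots,N_{i,m_i}$ be the normalized $B$-splines of a fixed order $l\ge2$, with nonrandom simple interior knots. Put $m=\max_im_i$, and assume $m\le n$ throughout. The $I$-splines are $I_{i,j}=\sum_{k\ge j}N_{i,k}$ for $1\le j\le m_i+1$, so that $I_{i,1}=1$ and $I_{i,m_i+1}=0$. For $j=(j_1,\dots,j_d)$ define
$$\phi_j(x,\delta)=\prod_{i=1}^dI_{i,j_i}(x_i)^{\delta_i}\{1-I_{i,j_i}(x_i)\}^{1-\delta_i}.$$

The sieve $\Theta_n$ is the convex hull of these $M\le(m+1)^d$ functions. The sieve MLE $\hat f_n$ is any measurable maximizer of the likelihood over $\Theta_n$, and $\hat F_{n,S}(x)=\ell_{S,x}(\hat f_n)$. For $d=2$ this is the estimator computed in Section 4 of Wu and Zhang (2012).

Let $\mathcal V$ be the linear span of the differences $\phi_j-\phi_{j'}$, restricted to $W$. Define
$$\hat\sigma^2_{n,S}(x)=\sup\Big\{\ell_{S,x}(v)^2:\ v\in\mathcal V,\ \frac1n\sum_k\frac{v(X_k)^2}{\hat f_n(X_k)^2}\le1\Big\}.$$
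In a basis of $\mathcal V$, the quantity $\hat\sigma_{n,S}^2(x)/n$ is the usual variance estimate from the inverse observed information.

## 3. Asymptotic properties

Each result uses some of the following conditions.

*Regularity conditions:*

- **(A1)** $f_0\ge\kappa>0$ on $W\times\{0,1\}^d$.
- **(A2)** $G$ has a bounded density.
- **(A3)** $m\to\infty$, and all knot intervals have lengths between two fixed positive multiples of $1/m$.
- **(A4)** The law of $T$ dominates a positive multiple of Lebesgue measure on $[0,1]^d$. For every $S$, the mixed derivative $\partial_Sf_0=(\prod_{i\in S}\partial/\partial x_i)f_0$ exists and is continuous on $(0,1)^d$.
- **(A5)** $G$ has a density bounded away from zero on $W$, and $a_i,b_i$ are knots.

We call $f_0$ *$p$-smooth* if its derivatives of order $\lceil p\rceil-1$ are Hölder continuous on $[0,1]^d$ with exponent $p-\lceil p\rceil+1$.

**Remark 3.1.** For $d=2$, the conditions of Wu and Zhang (2012) imply (A1), (A3) and $p$-smoothness, and also (A4) when $p\ge2$.

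Put $\Lambda_n=\log(e+m^dn^{-1/3})$ and
$$\rho_n=\min\big\{(m^d/n)^{1/2},\ n^{-1/3}\Lambda_n^{(2d-1)/6}\big\},\qquad
\bar\rho_n=\min\big\{(m^d/n)^{1/2},\ n^{-1/3}(\log n)^{(3d+1)/6}\big\}.$$
The approximation errors are
$$e_n=\inf_{g\in\Theta_n}\|g-f_0\|,\qquad \bar e_n=\inf\{\|g-f_0\|:\ g\in\Theta_n,\ g\ge\kappa/2\text{ on }W\}.$$

**Theorem 3.1.** *Suppose (A1) holds.*

*(i) For arbitrary knots and arbitrary $G$, all $n\ge n_0$ and all $\zeta>0$,*
$$\Pr\big\{\|\hat f_n-f_0\|>K\big(\bar e_n+\bar\rho_n+\sqrt{\zeta/n}\big)\big\}\le2e^{-\zeta}.$$
*Under (A2), $\bar\rho_n$ can be replaced by $\rho_n$. The constants $K$ and $n_0$ depend only on $d$, $\kappa$ and, in the second case, the density bound. The same statements hold if $\Theta_n$ is replaced by a closed convex subset in the definitions of $\hat f_n$ and $\bar e_n$.*

*(ii) Suppose (A3) holds and $f_0$ is $p$-smooth with $0<p\le l$. If $p\le2$ or (A4) holds, then $\bar e_n=O(m^{-p})$.*

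**Theorem 3.2.** *Suppose (A1)–(A5) hold. There are constants $0<c<K$ such that*
$$\Pr\big\{c(e_n+\rho_n)\le\|\hat f_n-f_0\|\le K(e_n+\rho_n)\big\}\to1.$$

**Remark 3.2.** Let $d=2$, $p\le l$ and $m\asymp n^v$. Under the hypotheses of (1.1), Theorem 3.1 replaces its exponent by
$$\min\big\{pv,\ \max\{(1-2v)/2,\ 1/3\}\big\},$$
up to a logarithmic factor when $v>1/6$. Wu and Zhang prove (1.1) for a smaller sieve, defined through a known lower bound on the density of $T$. No such knowledge is needed here. Their smaller sieve is also covered by part (i), since it is closed and convex and, by Lemma 0.3 of their supplement, approximates $f_0$ uniformly within $O(m^{-p})$.

Under (A2) the stochastic terms compare as follows.

| $m$ | Term in (1.1) | Order of $\rho_n$ |
|---|---|---|
| $m\le n^{1/6}$ | $m/\sqrt n$ | $m/\sqrt n$ |
| $n^{1/6}\log n$ | $n^{-1/3}\log n$ | $n^{-1/3}(\log\log n)^{1/2}$ |
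| $n^{1/3}$ | $n^{-1/6}$ | $n^{-1/3}(\log n)^{1/2}$ |
| $n^{1/2}\le m\le n$ | does not tend to zero | $n^{-1/3}(\log n)^{1/2}$ |

By Theorem 3.2 the last column cannot be improved. For $p=1$, the best bound obtainable from (1.1) is $n^{-1/4}$, whereas $m\asymp n^{1/3}$ now gives $n^{-1/3}(\log n)^{1/2}$.

**Theorem 3.3.** *Suppose (A1)–(A5) hold, $f_0$ is $p$-smooth with $d<p\le l$, and $m^{3d}\log n=o(n)$. Then, for every nonempty $S$,*
$$\|\hat F_{n,S}-F_{0,S}\|_{L_2(G)}=O_p\Big(m^{-p}+\sqrt{m^{|S|}/n}\Big),$$
$$\sup_{W}|\hat F_{n,S}-F_{0,S}|=O_p\Big(m^{-p}+\sqrt{m^{|S|}\log n/n}\Big).$$
*If also $n=o(m^{2p+|S|})$, then for every $x\in W$,*
$$\frac{\sqrt n\,\{\hat F_{n,S}(x)-F_{0,S}(x)\}}{\hat\sigma_{n,S}(x)}\to_dN(0,1),$$
*and $\hat\sigma^2_{n,S}(x)\asymp m^{|S|}$ with probability tending to one.*

**Remark 3.3.** For $d=2$, $p\ge3$ and $m\asymp n^{1/(2p+1)}$, the marginal CDFs are estimated at the univariate rate $n^{-p/(2p+1)}$. The best rate implied by (1.1) is $n^{-p/(2p+2)}$.

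For the joint CDF, the upper restriction on $m$ is sharp up to the logarithm. If $m^{3d}/n\to\infty$, Theorem 3.1 gives $(n/m^d)^{1/2}\|\hat f_n-f_0\|\to_p0$. A normal limit on the scale $(m^d/n)^{1/2}$ then cannot hold on a set of points of positive measure.

## 4. Final remarks

Too many knots cost the sieve MLE only a logarithmic factor relative to $n^{-1/3}$. Faster rates for the joint CDF require $m=o(n^{1/(3d)})$. In particular, the rule $m\asymp n^{1/3}$ never attains them, however smooth the distribution is.

For $d=2$ and $p\ge2$, the optimized $L_2$ bound for the joint CDF remains $n^{-p/(2p+2)}$. In that regime the additions are the lower bound and, for $p>2$, the uniform, marginal and distributional results. Condition (A1), which Wu and Zhang's conditions imply, excludes cell probabilities that vanish at the edge of the window. Gao and Wellner (2013) allow this for the NPMLE. Data-dependent knots and the limit law at or above the transition are not treated here.

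## 5. Proofs of the theorems

The letters $K$ and $c$ denote positive constants, free of $n$, whose values may vary. Let $P$ be the law of $X$ and $\mathbb P_n$ the empirical measure, and note that $Ph^2\le\|h\|^2$. Write $\mathbb R_nh=n^{-1}\sum_k\xi_kh(X_k)$, with independent uniform signs $\xi_k$. The norm $\|\cdot\|_\infty$ is the supremum over $W\times\{0,1\}^d$, and $N(t,B)$ is the number of balls of radius $t$ needed to cover $B$.

Besides Bernstein's inequality, we use the following known results.

- **(T1)** [Klein and Rio (2005)] If $|h|\le b$ and $Ph^2\le\sigma^2$ on a separable class, then $Z=\sup_h(\mathbb P_n-P)h$ satisfies $|Z-EZ|\le EZ/2+K(\sigma\sqrt{\zeta/n}+b\zeta/n)$ with probability at least $1-2e^{-\zeta}$.
- **(T2)** [Symmetrization and contraction; Ledoux and Talagrand (1991)] If the maps $\varphi_X$ are $b$-Lipschitz and vanish at zero, then $E\sup_h|(\mathbb P_n-P)\varphi_X(h(X))|\le4b\,E\sup_h|\mathbb R_nh|$.
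- **(T3)** [Sudakov and Dudley; Ledoux and Talagrand (1991)] For a bounded subset $B$ of a Euclidean space and a standard Gaussian vector $\gamma$, the width $w(B)=E\sup_{b\in B}\langle\gamma,b\rangle$ satisfies $ct\sqrt{\log N(t,B)}\le w(B)\le K\int_0^\infty\sqrt{\log N(u,B)}\,du$ for all $t>0$.
- **(T4)** [Talagrand (2014), Section 5.3] If the points of a finite set $B\subset[-1,1]^n$ are at Euclidean distance at least $a$ from one another, then $E\max_{b\in B}\sum_k\xi_kb_k\ge c\min\{a\sqrt{\log|B|},a^2\}$.
- **(T5)** [Maurey; see Pisier (1981)] For an integer $s\ge1$, the convex hull of $M$ Hilbert space vectors of norm at most $\sigma$ is covered by $\binom{M+s-1}{s}\le\exp\{2s\log(e+M/s)\}$ balls of radius $\sigma/\sqrt s$.

Write $\phi[z]=\sum_jz_j\phi_j$ and $N_y(x)=\prod_iN_{i,y_i}(x_i)$. Let $O_{y,\delta}=\{j:1\{j_i\le y_i\}=\delta_i\text{ for all }i\}$. Regarding $z$ as a signed measure on the indices, we have
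$$\phi[z](x,\delta)=\sum_yz(O_{y,\delta})N_y(x).\tag{5.1}$$

The $B$-splines that do not vanish identically on $[a_i,b_i]$ are called active. Their indices are $j_i^-,\dots,j_i^+$, and we put $\mathcal J=\prod_i\{j_i^-,\dots,j_i^++1\}$. Under (A3), a $B$-spline coefficient is at most $K$ times the supremum of the spline on any one knot cell in the support of that $B$-spline [de Boor (2001)]. Hence, under (A2), (A3) and (A5), a combination $v=\sum\beta_yN_y$ of active tensor $B$-splines in $s$ of the variables satisfies
$$\int v^2\,dG\asymp m^{-s}\sum_y\beta_y^2,\qquad\sup_W|v|\asymp\max_y|\beta_y|.\tag{5.2}$$
Finally, Taylor's formula gives
$$\log a-\log b\le(a-b)/b-(a-b)^2/2,\qquad a,b\in(0,1].\tag{5.3}$$

### Proof of Theorem 3.1

Part (ii) follows from Lemma A.1. For part (i), let $r=\bar\rho_n$, or $r=\rho_n$ under (A2). We may assume that $\bar e_n$ is finite and attained at $g$. For $t\ge r$ put
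$$Z=\sup\{(\mathbb P_n-P)\log(f/g):\ f\in\Theta_n,\ f\ge\kappa/4\text{ on }W,\ \|f-g\|\le t\}.$$
Apply (T2), and shrink each $f$ toward $g$ by the factor $r/t$. Lemma A.3 gives $EZ\le K(t/r)\mathcal R_n(r)\le Ktr$. By (T1), with probability at least $1-2e^{-\zeta}$,
$$Z\le K\big(tr+t\sqrt{\zeta/n}+\zeta/n\big).\tag{5.4}$$

Suppose $\|\hat f_n-g\|\ge2t$. Let $f=g+h$ be the point on the segment from $g$ to $\hat f_n$ with $\|h\|=t$. Then $f\ge g/2\ge\kappa/4$, and $\mathbb P_n\log(f/g)\ge0$ by concavity. Since $\sum_\delta h(x,\delta)=0$, (5.3) yields
$$P\log(f/g)\le\sum_\delta\int\frac{(f_0-g)h}{g}\,dG-\frac{\kappa t^2}2\le\frac{2\bar e_nt}\kappa-\frac{\kappa t^2}2.$$
Thus $Z\ge\kappa t^2/2-2\bar e_nt/\kappa$. This contradicts (5.4) when $t$ is a sufficiently large multiple of $\bar e_n+r+\sqrt{\zeta/n}$. For that $t$, therefore, (5.4) implies $\|\hat f_n-f_0\|\le2t+\bar e_n$. The argument is unchanged for a closed convex subset of $\Theta_n$. ∎

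### Proof of Theorem 3.2

Write $\rho=\rho_n$, and note that $n\rho^2\to\infty$. Let $g=\phi[w]$ be given by Lemma A.1(b). For large $n$ we have $g\ge\kappa/2$ and $\bar e_n\le Ke_n$. The upper bound follows from Theorem 3.1 with $\zeta=n\rho^2$.

Since $\|\hat f_n-f_0\|\ge e_n$, it remains to prove a lower bound $c\rho$ along those $n$ for which $e_n\le\rho$. Define the centered, affine score
$$\mathbb S_n(f)=\mathbb P_n\{(f-f_0)/f_0\}.$$

*Step 1: many sieve elements near $f_0$.* Let $q\asymp m$ be the largest power of two not exceeding the number of active $B$-splines on any axis. Identify $\{1,\dots,q\}^d$ with the block formed by the first $q$ active indices on each axis.

For a signed measure $\nu$ on this block, (5.1) and (5.2) give $\|\phi[\nu]\|\asymp|\nu|_*$, where $|\cdot|_*$ is the norm of Lemma A.4. To check the contribution of an index $y$ outside the block, replace its outlying coordinates by arbitrary values in the block to obtain $y'$. Then $\nu(O_{y,\delta})$ is a sum of at most $2^d$ of the numbers $\nu(O_{y',\delta'})$. Averaging over the replacements shows that such $y$ contribute at most $K|\nu|_*^2$ to $\|\phi[\nu]\|^2$.

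Apply Lemma A.4 with $\varepsilon=\rho$, which is allowed because $q\le n\le\rho^{-4}$ for large $n$. We have $n\rho^2\le m^d$ and
$$n\rho^3\le\log^{d-1/2}(e+m^d\rho).$$
The last inequality is trivial if $\rho\le n^{-1/3}$, and otherwise follows from $n\rho^3\le\Lambda_n^{d-1/2}$. The lemma therefore supplies at least $\exp(cn\rho^2)$ probability vectors $\mu$.

Let $\mathcal G$ consist of the functions $g+c_0\phi[\mu-\mu_0]$, where the constant $c_0$ satisfies $c_0q^{-d}\le\min_{j\in\mathcal J}w_j/2$. Then $\mathcal G\subset\Theta_n$, and for distinct $f,f'\in\mathcal G$,
$$f\ge\kappa/4,\qquad\|f-f_0\|\le K\rho,\qquad\|f-f'\|\ge c\rho.$$
Discard elements until $|\mathcal G|=\lceil\exp(c_1n\rho^2)\rceil$, with $c_1$ a sufficiently small constant.

*Step 2: one of these elements has a large score.* Independently for each $k$, draw $U_k$ uniformly from $\{0,1\}^d$, independently of $X_k$. Then draw a sign $\xi_k$ with
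$$E(\xi_k\mid X_k,U_k)=1\{\Delta^{(k)}=U_k\}-f_0(C^{(k)},U_k),$$
where $X_k=(C^{(k)},\Delta^{(k)})$. Given $(C^{(k)},U_k)$, this sign is uniform. Given also $\xi_k$, the event $\Delta^{(k)}=\delta$ has probability
$$f_0(C^{(k)},\delta)\big[1+\xi_k\{1\{\delta=U_k\}-f_0(C^{(k)},U_k)\}\big].$$
As $h=f-f_0$ sums to zero over $\delta$, the conditional mean of $(h/f_0)(X_k)$ is $\xi_kh(C^{(k)},U_k)$. Jensen's inequality gives
$$E\max_{\mathcal G}\mathbb S_n(f)\ge E\max_{\mathcal G}\frac1n\sum_k\xi_k(f-f_0)(C^{(k)},U_k).$$

By Bernstein's inequality and a union bound over pairs, the vectors $((f-f_0)(C^{(k)},U_k))_{k\le n}$ are $c\sqrt n\rho$-separated with probability tending to one. Hence (T4) bounds the right side below by $c\rho^2$. Now use (T1), with $\zeta$ a small multiple of $n\rho^2$, and use Bernstein's inequality and a union bound for $\mathbb P_n(f-f_0)^2$. With probability tending to one, some $f_1\in\mathcal G$ satisfies
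$$\mathbb S_n(f_1)\ge c_2\rho^2,\qquad\mathbb P_n(f_1-f_0)^2\le K\rho^2.\tag{5.5}$$

*Step 3: a point very close to $f_0$ cannot maximize the likelihood.* Fix $u\in(0,1]$ and put $\omega=\{u\log(e/u)\}^{1/2}$. By Lemma A.3, (T2), and (T1) with $\zeta=un\rho^2$, with probability tending to one,
$$|\mathbb S_n(f)|+\mathbb P_n(f-f_0)^2\le K\omega\rho^2\quad\text{for all }f\in\Theta_n\text{ with }\|f-f_0\|\le u\rho.\tag{5.6}$$
Here $K$ does not depend on $u$.

Suppose (5.5) and (5.6) hold and $\|\hat f_n-f_0\|\le u\rho$. For $a\in(0,1)$ let $f=(1-a)\hat f_n+af_1$, so that $f\ge a\kappa/4$. For $y>0$,
$$y-1-2(y-1)^2/\sqrt y\le\log y\le y-1,$$
where the first inequality follows from $\log y\ge2(1-y^{-1/2})$. Consequently,
$$\begin{aligned}
0\ge\mathbb P_n\log(f/\hat f_n)&\ge\mathbb S_n(f)-\mathbb S_n(\hat f_n)-Ka^{-1/2}\mathbb P_n(f-f_0)^2\\
&\ge\big\{a(c_2-K\omega)-Ka^{-1/2}(\omega+a^2)\big\}\rho^2.
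\end{aligned}$$
The right side is positive if first $a$ and then $u$ are chosen small. For this $u$, it follows that $\Pr(\|\hat f_n-f_0\|\le u\rho)\to0$. ∎

### Proof of Theorem 3.3

Put $D=m^d$ and $\chi_S(\delta)=\prod_{i\in S}(2\delta_i-1)$. The $i$th factor of $\phi_j$ equals $\frac12+(2\delta_i-1)(I_{i,j_i}-\frac12)$. These factors span the constants together with the functions $(2\delta_i-1)N_{i,k}$. Hence
$$\mathcal V=\Big\{\sum_{S\ne\emptyset}\chi_Sv_S:\ v_S\text{ a tensor spline in }(x_i)_{i\in S}\Big\}.\tag{5.7}$$
Equip this space with $\langle u,v\rangle_0=P(uv/f_0^2)$, whose norm $\|\cdot\|_0$ is equivalent to $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By (5.2), $\|v\|_\infty\le K\sqrt D\|v\|$ on $\mathcal V$.

*Step 1: the linear term.* Define $Z_n\in\mathcal V$ by $\langle Z_n,v\rangle_0=\mathbb P_n(v/f_0)$ for all $v\in\mathcal V$. Since $P(v/f_0)=0$, we have $E\|Z_n\|_0^2\le KD/n$.

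Let $k_{S,x}\in\mathcal V$ represent $\ell_{S,x}$, and put $\sigma_{n,S}(x)=\|k_{S,x}\|_0$. For $v\in\mathcal V$, the function $x\mapsto\ell_{S,x}(v)$ is a spline in $|S|$ variables with $L_2(G)$ norm at most $K\|v\|$. So (5.2) gives $\sigma_{n,S}^2(x)\le Km^{|S|}$. For the reverse inequality, take $v$ to be $\chi_S$ times a tensor $B$-spline in those variables whose value at $x$ is at least $l^{-|S|}$. Thus $\sigma^2_{n,S}(x)\asymp m^{|S|}$, uniformly on $W$.

Now $\ell_{S,x}(Z_n)=\mathbb P_n(k_{S,x}/f_0)$ is a mean of centered variables with variance $\sigma_{n,S}^2(x)$, bounded by $K\sqrt D\,\sigma_{n,S}(x)$. As $D\log n=o(n)$, we obtain
$$\frac{\sqrt n\,\ell_{S,x}(Z_n)}{\sigma_{n,S}(x)}\to_dN(0,1),\qquad E\int\ell_{S,x}(Z_n)^2\,dG(x)\le\frac{Km^{|S|}}n,\tag{5.8}$$
$$\sup_{x\in W}|\ell_{S,x}(Z_n)|=O_p\Big(\sqrt{m^{|S|}\log n/n}\Big).\tag{5.9}$$
The limit is Lindeberg's theorem. For (5.9), apply Bernstein's inequality on an equally spaced grid of $l^{|S|}$ points in each knot cell. Those values control the polynomial on the cell.

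*Step 2: the linear approximation lies in the sieve.* With $g$ from Lemma A.1(b), set
$$b=g+\Pi(f_0-g)-f_0,\qquad h=b+Z_n,\qquad\tilde f=f_0+h.$$
Then $b\perp\mathcal V$, and $\|b\|_\infty\le Km^{-p}$ by Lemma A.5. By (5.9) and inclusion–exclusion,
$$\|h\|_\infty+\|\tilde f-g\|_\infty=O_p\big(m^{-p}+\sqrt{D\log n/n}\big)=o_p(1/D).\tag{5.10}$$

On $W$ write $\tilde f-g=\phi[z]$, with $z$ supported on $\mathcal J$ and of sum zero. Each $z_j$ is a signed sum of at most $2^d$ of the numbers $z(O_{y,\delta})$ with $y$ active. By (5.1), (5.2) and (5.10), $\max_j|z_j|=o_p(1/D)$. The weights of $g$ on $\mathcal J$ are at least $c/D$. So, with probability tending to one, $\tilde f$ agrees on $W$ with a member of $\Theta_n$.

*Step 3: the remainder.* An orthonormal basis $(v_a)$ of $\mathcal V$ satisfies $\sum_av_a^2\le KD$ pointwise. Therefore
$$E\sum_{a,a'}\Big\{(\mathbb P_n-P)\frac{v_av_{a'}}{f_0^2}\Big\}^2\le\frac{KD^2}n,\qquad E\sum_a\Big\{(\mathbb P_n-P)\frac{v_ab}{f_0^2}\Big\}^2\le\frac{KDm^{-2p}}n.\tag{5.11}$$
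In particular,
$$\mathbb P_n(v/f_0)^2=\{1+o_p(1)\}\|v\|_0^2\quad\text{uniformly in }v\in\mathcal V.\tag{5.12}$$

Use the identities $1/\tilde f=1/f_0-h/f_0^2+h^2/(f_0^2\tilde f)$ and $P(vh/f_0^2)=\mathbb P_n(v/f_0)$. They give
$$\mathbb P_n\frac v{\tilde f}=-(\mathbb P_n-P)\frac{v(b+Z_n)}{f_0^2}+\mathbb P_n\frac{vh^2}{f_0^2\tilde f}.$$
By (5.10)–(5.12), the absolute value is at most $\eta_n\|v\|$ for all $v\in\mathcal V$, where
$$\eta_n=O_p\Big(m^{-p}\sqrt{D/n}+\frac{D^{3/2}}n+m^{-2p}+\frac{D\log n}n\Big)=O_p(m^{-2p})+o_p(n^{-1/2}).$$

Take $v=\hat f_n-\tilde f$. By Step 2, (5.3) and (5.12), with probability tending to one,
$$0\le\mathbb P_n\log(\hat f_n/\tilde f)\le\eta_n\|v\|-c\|v\|^2.$$
Hence $\|v\|\le K\eta_n$ and $|\ell_{S,x}(v)|\le Km^{|S|/2}\eta_n$. Uniformly in $x\in W$, we conclude that
$$\hat F_{n,S}(x)-F_{0,S}(x)=\ell_{S,x}(Z_n)+O_p(m^{-p})+o_p\Big(\sqrt{m^{|S|}/n}\Big).$$
Together with (5.8) and (5.9), this proves the rates and the normal limit with $\sigma_{n,S}$ in place of $\hat\sigma_{n,S}$. It also gives $\|\hat f_n-f_0\|_\infty\to_p0$, so (5.12) implies $\hat\sigma_{n,S}(x)/\sigma_{n,S}(x)\to_p1$. ∎

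## Appendix: Technical lemmas

**Lemma A.1.** *Assume (A3).*

*(a) If $f_0$ is $p$-smooth with $p\le2$, some $g\in\Theta_n$ satisfies $\|g-f_0\|_\infty\le Km^{-p}$.*

*(b) Under (A4), for large $n$ there is $g=\sum_{j\in\mathcal J}w_j\phi_j\in\Theta_n$ with all $w_j\ge cm^{-d}$ and $\|g-f_0\|_\infty\to0$. If $f_0$ is $p$-smooth with $p\le l$, then $\|g-f_0\|_\infty\le Km^{-p}$. Under (A2) and (A5), $\|g-f_0\|\le Ke_n$.*

*Proof.* Work first on one axis. Let $\gamma_j$ be the Greville points, so that $\sum_j\gamma_jN_j(x)=x$ and $\gamma_j-\gamma_{j-1}\ge c/m$. Define $Qu=\sum_{j=j^-}^{j^+}\alpha_j(u)N_j$ on $[a,b]$, with the following functionals.

For (a), take $\alpha_j(u)=u(\gamma_j)$. For (b), choose a knot interval in the support of $N_j$ that meets $(a,b)$. Project $u$, in $L_2$ of that interval, onto the polynomials of degree less than $l$, and let $\alpha_j(u)$ be the coefficient of $N_j$ in the projection. Then $\alpha_j(u)=\int u\omega_j$, where $\omega_j$ is supported on the interval and $|\omega_j|\le Km$.

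Both operators are local and bounded in supremum norm. The first reproduces affine functions, and the second reproduces all splines. Let $g$ be the result of applying the tensor product operator to each $f_0(\cdot,\delta)$. The uniform error bounds follow from Taylor's formula and, for the convergence in (b), from continuity. Under (A5), the second operator is a projection onto the splines on $W$ that is bounded in $L_2(W)$. Applying it to $f_0-f$ for $f\in\Theta_n$ gives $\|g-f_0\|\le Ke_n$ under (A2).

It remains to find the weights. For $u_t=1\{t\le\cdot\}$, summation by parts gives $Qu_t=\sum_{j=j^-}^{j^++1}\pi_j(t)I_j$, where
$$\pi_{j^-}=\alpha_{j^-}(u_t),\qquad\pi_j=(\alpha_j-\alpha_{j-1})(u_t)\ \ (j^-<j\le j^+),\qquad\pi_{j^++1}=\alpha_{j^+}(1-u_t).$$
These numbers sum to one, so also $Q(1-u_t)=\sum_j\pi_j(t)(1-I_j)$. Thus $g=\phi[w]$ on $W$, where the weights $w_j=E\prod_i\pi_{j_i}(T_i)$ sum to one. In case (a) every $\pi_j$ is nonnegative, which completes the proof.

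In case (b), fix $j\in\mathcal J$. Let $S=\{i:j_i^-<j_i\le j_i^+\}$, and let $\delta_i=0$ exactly when $j_i=j_i^++1$. Then $w_j$ is obtained from $f_0(\cdot,\delta)$ by applying $\alpha_{j_i}-\alpha_{j_i-1}$ in the coordinates of $S$, and $\alpha_{j_i^-}$ or $\alpha_{j_i^+}$ in the others.

Integration by parts gives $(\alpha_k-\alpha_{k-1})(u)=\int u'\Omega_k$. Here $|\Omega_k|\le K$, the support of $\Omega_k$ has diameter at most $K/m$, and $\int\Omega_k=\gamma_k-\gamma_{k-1}$. By uniform continuity near $W$,
$$w_j=\{\partial_Sf_0(x,\delta)+o(1)\}\prod_{i\in S}(\gamma_{j_i}-\gamma_{j_i-1})$$
for some $x\in W$, uniformly in $j$. The domination in (A4) gives $\partial_Sf_0(x,\delta)\ge c\prod_{i\notin S}\min(x_i,1-x_i)$. Hence $w_j\ge cm^{-d}$. ∎

Put $J=\lceil\log_2(m+1)\rceil$ and $\Lambda(\varepsilon)=\log(e+m^d\varepsilon)$. The next lemma also allows order $l=1$ and any law $G$ on $[0,1]^d$.

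**Lemma A.2.** *For $0<\varepsilon\le1$ there are a linear space $V$ of dimension at most $D$ and functions $v_j\in V$ with $|v_j|\le(J+1)^d$ and $\|\phi_j-v_j\|\le\sigma$, where:*

*(a) if $G$ has a bounded density, $D=K\varepsilon^{-1}\Lambda(\varepsilon)^{d-1/2}$ and $\sigma^2=K\varepsilon\Lambda(\varepsilon)^{d-3/2}$;*

*(b) for arbitrary $G$, $D=K\varepsilon^{-1}J^d$ and $\sigma^2=K\varepsilon J^{2d}$.*

*Proof.* It suffices to treat each $\delta$ separately.

(a) On each axis, divide $[0,1]$ into consecutive intervals $A_k$ of lengths $\int N_k$. Consider the map $u\mapsto\sum_kN_k|A_k|^{-1}\int_{A_k}u$. By Jensen's inequality, this map and the tensor product over the axes are contractions in Lebesgue $L_2$ and in $L_\infty$. The map sends $1_{(x,1]}$ to $I_j$ and $1_{[0,x]}$ to $1-I_j$, where $x=\sum_{k<j}|A_k|$. It is therefore enough to approximate products of such indicators, with at most $m+1$ cut points on each axis.

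For $0\le r<J$, let $E_r$ average over dyadic intervals of length $2^{-r}$. Let $E_J$ be the identity and $E_{-1}=0$. For an indicator $u$ as above, the functions $u_r=(E_r-E_{r-1})u$, $0\le r\le J$, are orthogonal and bounded by one, and $\int u_r^2\le2^{1-r}$. For fixed $r$ they lie in a space of dimension at most $2^r$. For $r=J$ this holds because there are at most $2^J$ cut points.

Write $\Lambda=\Lambda(\varepsilon)$ and $k=\lfloor\log_2(\sqrt\Lambda/\varepsilon)\rfloor$. Expand the product of indicators and retain the terms with $r_1+\dots+r_d\le k$. If $k\ge dJ$, the error is zero and the dimension is at most $2^{d+k}$.

Otherwise $2^{dJ-k}\le Km^d\varepsilon$, so $dJ-k+1\le K\Lambda$. At most $(dJ-i+1)^{d-1}$ vectors in $\{0,\dots,J\}^d$ have sum $i$. The dimension and the squared error are thus bounded, respectively, by
$$\sum_{i\le k}2^i(dJ-i+1)^{d-1}\le K2^k\Lambda^{d-1},\qquad\sum_{k<i\le dJ}2^{d-i}(dJ-i+1)^{d-1}\le K2^{-k}\Lambda^{d-1}.$$

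(b) Set $N_{i,k}=0$ for $m_i<k\le2^J$. For a dyadic box $B$ of indices, put $N_B=\sum_{y\in B}N_y$. Each $\phi_j(\cdot,\delta)$ is a sum of at most $(J+1)^d$ such functions. Retain those with $\int N_B\,dG\ge\varepsilon$. The functions $N_B$ of a given shape sum to one, so at most $(J+1)^d/\varepsilon$ are retained in all. Each omitted function has $\int N_B^2\,dG\le\varepsilon$, and the triangle inequality gives the error bound. ∎

**Lemma A.3.** *Define, with an empty supremum equal to zero,*
$$\mathcal R_n(t)=\sup_{g\in\Theta_n\cup\{f_0\}}E\sup\{|\mathbb R_n(f-g)|:\ f\in\Theta_n,\ \|f-g\|\le t\}.$$
*Then $\mathcal R_n(\bar\rho_n)\le K\bar\rho_n^2$ for large $n$. Under (A2), for $u\in(0,1]$ and $n\ge n_0(u)$,*
$$\mathcal R_n(u\rho_n)\le K\{u\log(e/u)\}^{1/2}\rho_n^2,$$
*where $K$ does not depend on $u$.*

*Proof.* The functions $f-g$ lie in a space of dimension at most $M+1$. Expanding in an orthonormal basis and applying Cauchy–Schwarz gives $\mathcal R_n(t)\le Kt(m^d/n)^{1/2}$. This proves each claim when the relevant minimum is attained by its first term.

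For the remaining cases, take $V,D,\sigma$ from Lemma A.2, an integer $s\ge1$, and $\lambda=\log(e+M/s)$. We show that
$$\mathcal R_n(t)\le K\Big\{t\sqrt{\frac{D+s\lambda}n}+\sigma\sqrt{\frac\lambda n}+\frac{(s+J^d+\sqrt D)\lambda}n\Big\}.\tag{A.1}$$

By (T5), the probability vectors $w$ with $\|\phi[w]-g\|\le t$ can be partitioned into at most $e^{2s\lambda}$ sets of Euclidean diameter at most $2/\sqrt s$. Choose a representative from each. By Bernstein's maximal inequality, the representatives contribute at most $K(t\sqrt{s\lambda/n}+s\lambda/n)$. It remains to bound $\mathbb R_n\phi[z]$ over
$$|z|_1\le2,\qquad|z|_2\le2/\sqrt s,\qquad\|\phi[z]\|\le2t.$$

Let $\Pi_V$ be the $L_2(P)$ projection onto $V$, with orthonormal basis $(b_a)$. Put $A=\{\sum_ab_a^2\le D/\sigma^2\}$, so that $P(A^c)\le\sigma^2$. Let $r_j=\phi_j-1_A\Pi_V\phi_j$. Then $Pr_j^2\le2\sigma^2$. On $A$ we have $|\Pi_V(\phi_j-v_j)|\le\sqrt D$, and hence $|r_j|\le K(J^d+\sqrt D)$ almost surely. Now write
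$$\phi[z]=1_A\Pi_V\phi[z]+\sum_jz_jr_j.$$

The first part contributes at most $2t\sqrt{D/n}$, by Cauchy–Schwarz in the basis $(b_a)$. For the second part put $\alpha=2\lambda\ge2$. Interpolation between $\ell_1$ and $\ell_2$ gives $|z|_{\alpha/(\alpha-1)}\le2s^{-1/\alpha}$. By Hölder's inequality and the moment form of Bernstein's inequality, this part contributes at most
$$2(M/s)^{1/\alpha}\max_j\big(E|\mathbb R_nr_j|^\alpha\big)^{1/\alpha}\le K\big\{\sigma\sqrt{\lambda/n}+(J^d+\sqrt D)\lambda/n\big\}.$$
This proves (A.1).

For $t=n^{-1/3}(\log n)^{(3d+1)/6}$, use Lemma A.2(b) with $\varepsilon=t(\log n)^{-(d+1)/2}$, and take $s=1$. Then $D\le Knt^2$ and $\sigma^2\lambda\le Knt^4$. The remaining terms in (A.1) are $o(t^2)$, so $\mathcal R_n(t)\le Kt^2$.

Under (A2), put $r=n^{-1/3}\Lambda_n^{(2d-1)/6}$. Use Lemma A.2(a) with $\varepsilon=t=ur$, and take $s=\lceil unr^2/\Lambda_n\rceil$. Since $d\ge2$, we have $s\ge un^{1/3}$. Also $\Lambda(t)\le K\Lambda_n$. Hence
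$$D\le Knr^2/u,\qquad\sigma^2\le Kunr^4/\Lambda_n,\qquad\lambda\le K\Lambda_n\log(e/u).$$
For fixed $u$, $(1+J^d+\sqrt D)\lambda/n=o(r^2)$. Substitution in (A.1) proves the second claim. ∎

For the next lemma, let $q$ be a power of two. Let $\mathcal P$ be the set of probability vectors on $\{1,\dots,q\}^d$, and let $\mu_0$ be the uniform one. Define
$$|\nu|_*^2=q^{-d}\sum_{y\in\{1,\dots,q\}^d}\sum_\delta\nu(O_{y,\delta})^2,\qquad H(\varepsilon)=\varepsilon^{-1}\log^{d-1/2}(e+q^d\varepsilon).$$

**Lemma A.4.** *There are constants $q_0,K,c$, depending only on $d$, with the following property. If $q_0\le q\le\varepsilon^{-4}$, then $\mathcal P$ contains at least $\exp[c\min\{q^d,H(\varepsilon)\}]$ points that, in the norm $|\cdot|_*$, are within $K\varepsilon$ of $\mu_0$ and at least $c\varepsilon$ from one another.*

*Proof.* Taking $q_0$ large makes $\varepsilon$ as small as needed.

*Step 1: coarse grids.* Suppose $q^d\varepsilon<8^d$. Partition the grid into cubes of side two. On each cube, add $\pm8^{-d}\varepsilon(-1)^{j_1+\dots+j_d}$ to $\mu_0$, with one sign chosen per cube. The result belongs to $\mathcal P$. A cube changes the mass of $O_{y,\delta}$ only when $y$ is its lowest corner, and then by $\pm8^{-d}\varepsilon$. The Varshamov–Gilbert bound gives $\exp(cq^d)$ sign choices, any two differing on at least one eighth of the cubes. This proves the lemma in this case. From now on, assume $q^d\varepsilon\ge8^d$.

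*Step 2: an invariant norm and an upper entropy bound.* Let $\tau_x$ denote cyclic translation of the grid, and define the Euclidean norm
$$|\nu|_\circ^2=q^{-d}\sum_x|\tau_x\nu|_*^2.$$
The indicator of a cyclic interval $(x_i,x_i+y_i]$, or of its complement, is a bounded linear combination of indicators of half-lines cut at $x_i$ and at $x_i+y_i$ modulo $q$. For uniform $(x,y)$, each choice of one cut per coordinate gives a uniform grid point. Thus $|\nu|_\circ\le K|\nu|_*$. By invariance,
$$|\nu|_\circ\le K|\tau_x\nu|_*\quad\text{for every }x.\tag{A.2}$$

We claim that, in the norm $|\cdot|_\circ$,
$$\log N(t,\mathcal P)\le KH(t),\qquad0<t\le1.\tag{A.3}$$
By (A.2), it suffices to prove this for $|\nu|_*$. That norm equals $\|\phi[\nu]\|$ when $l=1$, there are $m=q$ equal knot intervals, and $G$ is uniform on $[0,1]^d$.

Apply Lemma A.2(a) at scale $t$. Apply (T5) to the vectors $\phi_j-v_j$, with $s=\lceil4\sigma^2/t^2\rceil\asymp t^{-1}\Lambda(t)^{d-3/2}$. This places $\mathcal P$ within $t/2$ of $e^{KH(t)}$ translates of $V$. Within one translate, a ball of radius $5t/2$ is covered by $11^{\dim V}$ balls of radius $t/2$. Hence $N(t,\mathcal P)\le e^{KH(t)}N(2t,\mathcal P)$. Iteration gives (A.3), because $|\mu|_*\le1$ on $\mathcal P$ and $\sum_{i\ge0}H(2^it)\le KH(t)$.

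*Step 3: test functions.* Let $L$ be the largest integer with $2^{dL}\le\min\{\varepsilon(q/4)^d,1/\varepsilon\}$. Then $L\ge1$ and $L\asymp\log(e+q^d\varepsilon)$. Let $r_0$ be the largest integer with $2^{dr_0+L}\le\sqrt L/\varepsilon$, and put $k=dr_0+L$. These choices give
$$r_0\ge0,\qquad2^{r_0+L}\le q/4,\qquad2^k\asymp\sqrt L/\varepsilon.$$
Let $\mathcal D$ be the family of dyadic boxes with relative side lengths $2^{-r_0-u_i}$, where the $u_i$ are nonnegative integers with sum $L$. Then $|\mathcal D|\asymp2^kL^{d-1}\asymp H(\varepsilon)$.

For a dyadic interval $I$ of relative length $2^{-r}$, let $\psi_I$ take the values $2^{r/2}(1,-1,-1,1)$ on its four quarters and vanish elsewhere. These functions are orthonormal under the uniform law, since they combine disjoint pairs of Haar functions. The primitive $\Psi_I(j)=q^{-1}\sum_{y<j}\psi_I(y)$ is supported on $I$ and has mean zero. It is bounded by $2^{-r/2}$ and has mean square at least $c4^{-r}$. Similar test functions appear in Wengiel (2026).

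Define $\psi_B$ and $\Psi_B$ for $B\in\mathcal D$ by tensor products, and put $\Phi\nu=(\nu(\Psi_B))_{B\in\mathcal D}$. Then
$$|\Phi\nu|_2\le|\nu|_\circ.\tag{A.4}$$
To see this, let $A_x(y)=\nu(\prod_i(x_i,y_i])$, using cyclic intervals and taking $(x_i,x_i]$ to be the whole circle. On one axis, the average over $y$ of $1\{j\in(x,y]\}\psi_I(y)$ is $\Psi_I(x+1)-\Psi_I(j)$. Its average over $x$ is $-\Psi_I(j)$. So $q^{-d}\sum_xA_x$ has inner product $(-1)^d\nu(\Psi_B)$ with $\psi_B$. The inequalities of Bessel and Jensen give (A.4).

*Step 4: a lower entropy bound.* The covariance estimate in this step is that of Bilyk, Neumayer and Ullrich (2026, Lemmas 2.3 and 2.4), for the restricted family $\mathcal D$. Put
$$\beta_B=2^{k/2}\Psi_B,\qquad\Sigma(j,j')=\sum_B\beta_B(j)\beta_B(j'),\qquad\theta^2=\tfrac12(dL)^{2-d}.$$
Then $|\beta_B|\le1_B$ and $\mu_0(\beta_B^2)\ge c2^{-k}$. Writing $\operatorname{av}$ for the uniform average over $(j,j')$, we also have $\operatorname{av}\Sigma=0$.

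Suppose $\Sigma(j,j')\ne0$. Let $h_i\in\{0,\dots,L\}$ be maximal such that $j_i$ and $j_i'$ share a dyadic interval of relative length $2^{-r_0-h_i}$. Put $b=\sum_ih_i-L$. Then $0\le b\le dL-1$, and at most $(b+1)^{d-1}$ boxes of $\mathcal D$ contain both points. Therefore $|\Sigma|\le(b+1)^{d-1}$ and $\theta^2|\Sigma|\le(b+1)/2$. The proportion of pairs with a given $b$ is at most $(L+1)^{d-1}2^{-k-b}$. Since $\sqrt e<2$,
$$\operatorname{av}\big(\Sigma^2e^{\theta^2|\Sigma|}\big)\le(L+1)^{d-1}2^{-k}\sum_{b\ge0}(b+1)^{2d-2}2^{-b}e^{(b+1)/2}\le KL^{d-1}2^{-k}.\tag{A.5}$$

Let $\gamma=(\gamma_B)$ be standard Gaussian. Let $\mu_\gamma$ have density
$$\exp\Big\{\theta\sum_B\gamma_B\beta_B(j)-\theta^2\Sigma(j,j)/2\Big\}$$
with respect to $\mu_0$. Denote its total mass by $Z$, and put $Y=\Phi\mu_\gamma$. Gaussian integration, $\operatorname{av}\Sigma=0$ and (A.5) give
$$\begin{aligned}
E\langle\gamma,Y\rangle&=2^{-k/2}\theta\sum_B\mu_0(\beta_B^2)\ge c2^{-k/2}L^{d/2}\ge c\varepsilon\sqrt{H(\varepsilon)},\\
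E|Y|_2^2&=2^{-k}\operatorname{av}\{\Sigma(e^{\theta^2\Sigma}-1)\}\le K4^{-k}\theta^2L^{d-1}\le K\varepsilon^2,\\
EZ^2&=\operatorname{av}e^{\theta^2\Sigma}\le1+K\theta^4L^{d-1}2^{-k}\le K.
\end{aligned}$$

Suppose $\mathcal N$ balls of $|\cdot|_\circ$-radius $\eta\varepsilon$ cover $\mathcal P$. Since $\mu_\gamma/Z\in\mathcal P$, (A.4) places $Y$ within $Z\eta\varepsilon$ of one of $\mathcal N$ fixed lines through the origin. Project $Y$ onto that line and apply Cauchy–Schwarz. Using the standard second moment bound for the maximum of $\mathcal N$ normal variables, we get
$$E\langle\gamma,Y\rangle\le K\varepsilon\sqrt{\log(2\mathcal N)}+K\eta\varepsilon\sqrt{H(\varepsilon)}.$$
For a small constant $\eta$, it follows that
$$\log N(\eta\varepsilon,\mathcal P)\ge c_3H(\varepsilon).\tag{A.6}$$

*Step 5: localization at $\mu_0$.* By (A.3), there is a constant $A$ with $\log N(A\varepsilon,\mathcal P)\le c_3H(\varepsilon)/2$. For $\mu\in\mathcal P$ define
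$$\mathcal B(\mu)=\{\mu'-\mu:\ \mu'\in\mathcal P,\ |\mu'-\mu|_\circ\le2A\varepsilon\}.$$
By (A.6) and the pigeonhole principle, some $\mu_1\in\mathcal P$ has $\log N(\eta\varepsilon,\mathcal B(\mu_1))\ge c_3H(\varepsilon)/2$. By (T3), $w(\mathcal B(\mu_1))\ge c\varepsilon\sqrt{H(\varepsilon)}$.

The average of the translates of $\mu_1$ is $\mu_0$. By convexity, the Minkowski average $q^{-d}\sum_x\tau_x\mathcal B(\mu_1)$ is contained in $\mathcal B(\mu_0)$. Gaussian width is linear under Minkowski sums and invariant under isometries. Combining these facts with (T3) and (A.3), we obtain, for $0<\eta'<1$,
$$c\varepsilon\sqrt{H(\varepsilon)}\le w(\mathcal B(\mu_0))\le K\varepsilon\sqrt{\eta'H(\varepsilon)}+K\varepsilon\sqrt{\log N(\eta'\varepsilon,\mathcal B(\mu_0))}.$$

For a small constant $\eta'$, the set $\mathcal B(\mu_0)$ therefore contains $e^{cH(\varepsilon)}$ points that are $\eta'\varepsilon$-separated in $|\cdot|_\circ$. The average of $|\tau_x\nu|_*^2$ over these points and over $x$ is at most $4A^2\varepsilon^2$. So, for some $x$, at least half of them satisfy $|\tau_x\nu|_*^2\le8A^2\varepsilon^2$. By (A.2), the corresponding probability vectors $\mu_0+\tau_x\nu$ have the required properties. ∎

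**Lemma A.5.** *Under (A1)–(A3) and (A5), the $\langle\cdot,\cdot\rangle_0$-orthogonal projection $\Pi$ onto $\mathcal V$ satisfies $\|\Pi u\|_\infty\le K\|u\|_\infty$.*

*Proof.* For $A\subset\{1,\dots,d\}$ put
$$\|h\|_A=m^{|A|/2}\max_Q\|h1_Q\|,$$
where $Q$ ranges over the subsets of $W$ obtained by confining each coordinate in $A$ to one knot interval. For nonempty $A$, let $\mathcal V_A$ consist of the sums in (5.7) over $S\supset A$, and let $\Pi_A$ be its orthogonal projection. We first show that
$$\|\Pi_Ah\|_A\le K\|h\|_A.\tag{A.7}$$

Members of $\mathcal V_A$ have the form $\sum_yN_y(x_A)w_y$, where $y$ runs over the active indices in the coordinates $A$. The $w_y$ range over one space of functions of $(x_{A^c},\delta)$, which we give the $L_2$ norm of Lebesgue measure times counting measure.

Multiply the normal equations for $\Pi_Ah$ by $m^{|A|}$ and write them as $\Gamma w=\beta$. By (5.2), the spectrum of $\Gamma$ lies in $[c,K]$. Its blocks vanish when $|y-y'|_\infty\ge l$, and Cauchy–Schwarz gives $\|\beta_y\|\le K\|h\|_A$. The series $\Gamma^{-1}=K^{-1}\sum_{k\ge0}(\mathrm{Id}-\Gamma/K)^k$ shows that the blocks of $\Gamma^{-1}$ have norm at most $Ke^{-c|y-y'|_\infty}$. Hence $\max_y\|w_y\|\le K\|h\|_A$, which gives (A.7).

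Now let $\|u\|_\infty\le1$ and $v=\Pi u=\sum_S\chi_Sv_S$. We prove $\|v\|_A\le K$ by induction on $|A|$. The case $A=\emptyset$ holds because $\Pi$ is an orthogonal projection.

If $S\not\supset A$, then $v_S$ does not depend on the coordinates in $A\setminus S$. The functions $\chi_S$ are orthogonal in $\delta$, so the induction hypothesis gives
$$\|\chi_Sv_S\|_A\le K\|\chi_Sv_S\|_{A\cap S}\le K\|v\|_{A\cap S}\le K.$$
Let $v'$ be the sum of these terms. Then $v-v'=\Pi_A(u-v')$, and (A.7) completes the induction. For $A=\{1,\dots,d\}$ we have $\|v\|_\infty\le K\|v\|_A$, because $v$ is a polynomial of bounded degree on each knot cell. ∎
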